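# On the Gap Between the Two Weakened Lovász Theta Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lovász theta function is the common value of two semidefinite programs (SDPs). Galli and Letchford observed that, if the edge equations are summed into a single equation, the two programs give different bounds on the stability number $\alpha$. We ask how different the bounds can be. There are perfect graphs on $n$ nodes for which one bound equals $\alpha$ and the other is at least $\alpha^2/12=n/9$. On the other hand, for every unweighted graph, the weaker bound is at most an absolute constant times the fifth power of the stronger one, whatever the number of nodes. For regular graphs, and for graphs whose least eigenvalue is at least a fixed constant $-\tau\le -2$, the best possible exponent is two. For regular graphs, the worst ratio between the bounds has order $n^{1/3}$. For general graphs, we leave the best exponent open between two and five.

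**Keywords:** stable set problem; semidefinite programming; Lovász theta function; least eigenvalue

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes. A set of nodes is *stable* if it spans no edge, and $\alpha(G)$ denotes the largest size of such a set. Computing $\alpha(G)$ is $\mathcal{NP}$-hard, but the upper bound $\vartheta(G)$ of Lovász [9] can be obtained from either of two SDPs, each with one equation per edge.

Lieder, Rad and Jarre [8] replaced the edge equations of the larger SDP by their sum. This gives a weaker but much cheaper bound, $\vartheta^{LRJ}(G)$. Galli and Letchford [3] did the same to the smaller SDP and called the result $\vartheta_+^{LRJ}(G)$. They proved that $\vartheta^{LRJ}(G)\le\vartheta_+^{LRJ}(G)$, and that the inequality can be strict.

We ask whether there is any inequality in the opposite direction. If the first bound certifies that all stable sets are small, must the second do so too?

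No constant factor will do, since the ratio of the bounds can have order $\sqrt n$ (Theorem 1). With node weights, one bound can even be constant while the other grows linearly (Example 1). Nevertheless, our main result (Theorem 4) is that every unweighted graph satisfies

$$\vartheta_+^{LRJ}(G)\;\le\; C\,\vartheta^{LRJ}(G)^5,$$

where $C$ is an absolute constant. The proof shows that a graph with a small first bound is covered, apart from a few nodes, by a few sets that are nearly cliques, and it turns these sets into a certificate for the second bound. For regular graphs (Theorem 2) and graphs with bounded least eigenvalue (Theorem 3), we obtain the optimal exponent, which is two.

Section 2 reviews earlier work. Section 3 gives graphs with a large gap and settles the regular case. Section 4 shows how to find near-cliques, and Section 5 uses them to prove the general upper bounds. Section 6 lists what remains open.

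We write $A$ for the adjacency matrix, $\Gamma(v)$ for the neighbourhood of $v$, $e$ for the all-ones vector and $J$ for $ee^T$. For $S\subseteq V$, the incidence vector is $\chi^S$, and $x(S)=\sum_{i\in S}x_i$. Products and powers of vectors are componentwise. The symbols $\bullet$, $\circ$ and $\preceq$ denote the trace inner product, the entrywise product and the semidefinite order. We do not optimise constants.

Two standard facts are used repeatedly. First, if $0\preceq P\preceq P'$ and $0\preceq R\preceq R'$, then $0\preceq P\circ R\preceq P'\circ R'$ (Schur). We combine this with the identity

$$(A+\sigma I)\circ(A+\tau I)=A+\sigma\tau I, \tag{1}$$

which holds because $A$ is a 0-1 matrix with zero diagonal. Second, for a positive definite $K$, put $\|f\|_K=(f^TK^{-1}f)^{1/2}$. Then $\|f\|_K\le c$ if and only if $ff^T\preceq c^2K$. An unmarked norm is Euclidean.

## 2 Literature Review

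### 2.1 The theta function

The formulation of Lovász [9] maximises $J\bullet Z$ over the matrices $Z\succeq0$ that have trace one and vanish on the edges. That of Grötschel, Lovász and Schrijver [4] maximises $e^Tx$ over the pairs with $X\succeq xx^T$ and $\mathrm{diag}(X)=x$, where $X$ vanishes on the edges.

De Carli Silva and Tunçel [1] showed that the equivalence extends to cones that are invariant under diagonal scaling. It can fail when cutting planes are added [3], and Gaar [2] compared the two formulations under exact subgraph constraints.

### 2.2 The weakened theta functions

Summing the edge equations gives

$$\vartheta_+^{LRJ}(G)=\max\{J\bullet Z:\ A\bullet Z=0,\ \mathrm{Tr}(Z)=1,\ Z\succeq0\}, \tag{2}$$

$$\vartheta^{LRJ}(G)=\max\{e^Tx:\ A\bullet X=0,\ \mathrm{diag}(X)=x,\ X\succeq xx^T\}. \tag{3}$$

In proofs, we abbreviate these to $\theta_+$ and $\theta$. Galli and Letchford [3, Proposition 3] showed that $\theta\le\theta_+$, so that

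$$\alpha(G)\le\vartheta(G)\le\theta\le\theta_+\le n.$$

They also gave a graph on four nodes with $\theta=2$ and $\theta_+\approx2.39$. Their tables for random graphs correspond to ratios of at most about $1.2$. We know of no earlier worst-case comparison.

For regular graphs, $\theta_+$ is Hoffman's ratio bound (see [5, 9]). Other bounds that use a single adjacency matrix were studied by Luz [10] and by Proença, de Carli Silva and Coutinho [11].

### 2.3 Graphs with a small least eigenvalue

Graphs with bounded least eigenvalue are built largely from near-cliques. See Kim, Koolen and Yang [7], who develop ideas of Hoffman. The sets $U(Q)$ in Section 5 are a version of their quasi-cliques.

Räty, Sudakov and Tomon [12] used entrywise squares of semidefinite matrices to prove eigenvalue bounds. Jin, Milojević, Tomon and Zhang [6] combined this idea with spectral truncation and density increments. They proved that a graph of average degree $d$ and least eigenvalue at least $-d^\gamma$ contains a clique of size $d^{1-O(\gamma)}$. Section 4 follows their strategy, but we need a different quantitative statement, and we prove it in full.

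## 3 Graphs with a Large Gap

In this section, we first treat a family of perfect graphs, then regular graphs, and finally the weighted case.

In both (2) and (3), the aggregated equation can be relaxed to $A\bullet Z\le0$ or $A\bullet X\le0$ without changing the optimum. Indeed, a solution with a negative left-hand side can be mixed with $Z=J/n$, or with $(x,X)=(e,J)$. These have the largest possible profit $n$ and a positive left-hand side.

### 3.1 A family of perfect graphs

**Theorem 1** *For every positive integer $s$, there is a perfect graph $G$ with $n=3s^2$ nodes and least eigenvalue at least $-2$ such that*

$$\vartheta^{LRJ}(G)=\alpha(G)=2s,\qquad \vartheta_+^{LRJ}(G)\ge s^2/3.$$

**Proof.** Take an $s\times s$ grid of nodes. Give each row and each column $s$ extra nodes of its own, and make each of the $2s$ resulting sets $Q$ a clique. This is the line graph of a bipartite graph, so it is perfect. One extra node from each clique gives a stable set of size $2s$. We have

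$$A=\sum_Q\chi^Q(\chi^Q)^T-D,$$

where $D$ is diagonal and $D_{ii}\in\{1,2\}$ counts the cliques containing $i$. In particular, $A\succeq-2I$.

If $(x,X)$ is feasible for (3), then $x\ge0$ and

$$0=A\bullet X\ge\sum_Qx(Q)^2-\sum_Qx(Q).$$

By the Cauchy–Schwarz inequality, $e^Tx\le\sum_Qx(Q)\le2s$.

Now let $y$ be $-1$ on the grid and $+1$ on the extra nodes. Then $y(Q)=0$ for every $Q$, so $y^TAy<0$. The matrix $Z=yy^T/(3s^2)$ has trace one and profit $s^4/(3s^2)=s^2/3$. $\square$

### 3.2 Regular graphs

**Theorem 2** *Every regular graph satisfies*

$$\vartheta_+^{LRJ}(G)\le32\,\vartheta^{LRJ}(G)^2\qquad\text{and}\qquad \vartheta_+^{LRJ}(G)\le16\,n^{1/3}\,\vartheta^{LRJ}(G).$$

*There is an infinite family of regular graphs on which both inequalities are tight up to a constant factor.*

**Proof.** We may assume that the degree $d$ is positive. Let $-\tau$ be the least eigenvalue, so that $1\le\tau\le d$, and let $u$ be a corresponding unit eigenvector. Then

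$$\theta_+=\frac{n\tau}{d+\tau}. \tag{4}$$

The upper bound follows from $A+\tau I\succeq(d+\tau)J/n$. It is attained by $Z=(\tau J/n+d\,uu^T)/(d+\tau)$.

The eigenvalue equation gives $\tau|u_i|\le\sqrt d$. So the number $b=\max\{1,\tau^2/d\}$ satisfies $bu_i^2\le1$ and $b\le\tau$. Put

$$\xi=\min\Big\{\frac{\tau}{16d},\ \sqrt{\frac{b\tau}{32nd}}\Big\},\qquad x=\xi e+\frac b4u^2 .$$

Let $X$ have diagonal $x$, and let it agree with $xx^T+\frac b8uu^T$ elsewhere. Since $x_i\le1/2$, we have $x_i-x_i^2\ge bu_i^2/8$, and hence $X\succeq xx^T$. Moreover,

$$A\bullet X\le\xi^2nd+\frac{\xi bd}2+\frac{b^2}{16}-\frac{b\tau}8\le0 .$$

It follows from (4) that

$$\theta\ge n\xi\ge\min\big\{\theta_+/16,\ \sqrt{b\,\theta_+/32}\big\}.$$

This gives the first inequality.

It also shows that the ratio $\rho=\theta_+/\theta$ satisfies either $\rho\le16$ or $\rho^2\le32\theta_+/b\le32n/\tau$. In addition $\rho\le\tau$, because $\theta\ge\alpha(G)\ge n/(d+1)$. So either $\rho\le16$ or $\rho^3\le32n$, which gives the second inequality.

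For tightness, let $s\ge4$ be even and put $m=s^2-s+2$. Take a grid with $m$ rows and $s$ columns, and make every row and column a clique. Call the first $s$ rows *special*. Add a node $v$ to each special row, joining it to the nodes of that row. Then delete a perfect matching from the grid nodes of each special row. The result is $s^2$-regular and has $n=sm+1$ nodes.

Let $P$ be the adjacency matrix of the deleted edges. Let $D$ be diagonal, with entry $2$ on the grid and $s$ at $v$. Then

$$A=\sum_Q\chi^Q(\chi^Q)^T-D-P,$$

where $Q$ runs over the rows and columns. Let $\mathcal Q$ consist of the $s$ columns and the $s$ special rows. For a feasible solution of (3), $P\bullet X$ is at most the sum of $x$ over the grid. Hence

$$0=A\bullet X\ge\sum_{Q\in\mathcal Q}x(Q)^2-3\sum_{Q\in\mathcal Q}x(Q),$$

and so $\theta\le6s$.

Finally, let $y$ equal $1$ at $v$, $-1/s$ on the other nodes of the special rows, and $1/(m-s)$ elsewhere. Then $y(Q)=0$ for $Q\in\mathcal Q$. Therefore $y^TAy\le s^2/(m-s)-s\le2-s$, while $\|y\|^2\le3$. Thus $\tau\ge(s-2)/3$, and (4) gives $\theta_+\ge(s-1)(s-2)/6$. $\square$

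### 3.3 The weighted case

With node weights $w$, the objectives in (2) and (3) become $\sqrt w^TZ\sqrt w$ and $w^Tx$ (see [3]). The next example shows that neither bound then controls the other in the way we seek.

**Example 1:** Let $G$ be complete, with half of its nodes of weight 4 and half of weight 1. The constraints of (3) give $(e^Tx)^2\le J\bullet X=e^Tx$, so the weighted optimum of (3) is 4. Let $y$ be $+1$ on the heavy nodes and $-1$ on the others. Then $Z=yy^T/n$ has $A\bullet Z<0$ and profit $n/4$. Mixing it with $J/n$, which has profit $9n/4$, shows that the weighted optimum of (2) is at least $n/4$. $\square$

## 4 Finding Near-Cliques

Throughout this section, $\tau\ge1$ is a number such that $M=A+\tau I\succeq0$. This property passes to induced subgraphs.

For a non-empty set $S$, the *density* is $p(S)=(\chi^S)^TA\chi^S/|S|^2$. The *defect* $\beta(S)$ is the number of ordered pairs of distinct non-adjacent nodes of $S$, divided by $|S|^2$. We put

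$$\Phi(G)=\max_S\,|S|\,p(S)^3 .$$

Suppose that $v$ has degree $d$, and let $y=\chi^{\Gamma(v)}$. The Cauchy–Schwarz inequality gives $d^2=(My)_v^2\le\tau\,y^TMy$. Thus $p(\Gamma(v))\ge1/\tau-\tau/d$, and

$$\Phi(G)\ge\frac{d}{8\tau^3}\qquad\text{whenever } d\ge2\tau^2. \tag{5}$$

Our aim is the following statement.

**Proposition 1** *There is an absolute constant $C_1$ with the following property. If $\Phi(G)\ge C_1\tau^5$, then $G$ has a node set $Q$ with $|Q|\ge\Phi(G)/4$ and $\beta(Q)\le4\tau^3/|Q|$.*

### 4.1 Low-rank parts of $M$

The diagonal entries of $M$ equal $\tau$. We first show that a low-rank part of $M$ has few large diagonal entries.

**Lemma 1** *Let $0\preceq T\preceq M$, where $T$ has rank at most $k$. Let $\delta>1$, and let $m$ be an integer with $\delta^m\ge4\tau$. Then the set $S=\{i:T_{ii}\ge\delta\}$ satisfies*

$$\sqrt{|S|}\le2\tau\sum_{j=1}^m\sqrt{D_j/\delta^j},\qquad\text{where } D_j=\binom{k+j-1}{j}\le k^j .$$

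**Proof.** Let $u_1,\dots,u_n\in\mathbb R^k$ be a Gram representation of $T$. The symmetric tensors of order $j$ over $\mathbb R^k$ form a space $W_j$ of dimension $D_j$. We construct vectors $z_1^j,\dots,z_n^j\in W_j$ whose Gram matrix is $\preceq M$, starting from $z_i^1=u_i$.

Given the $z_i^{j-1}$, let $q_i$ be the orthogonal projection of $z_i^{j-1}\otimes u_i$ onto $W_j$. Let $P$ be the $n\times D_j$ matrix with rows $q_i$. By (1),

$$PP^T\preceq M\circ M\preceq K,\qquad\text{where } K=M+\tau^2I .$$

Let the $z_i^j$ be the rows of $MK^{-1}P$. Their Gram matrix is $\preceq MK^{-1}M\preceq M$. The remainder $R=\tau^2K^{-1}P$ satisfies $RR^T\preceq\tau^2I$ and has rank at most $D_j$. Therefore

$$\sum_i\|q_i-z_i^j\|^2\le\tau^2D_j .$$

For $i\in S$, put $c_i^j=\langle z_i^j,u_i^{\otimes j}\rangle/\|u_i\|^{2j}$. The tensor $u_i^{\otimes j}$ is symmetric, so $\langle q_i,u_i^{\otimes j}\rangle/\|u_i\|^{2j}=c_i^{j-1}$. Hence

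$$|c_i^j-c_i^{j-1}|\le\delta^{-j/2}\|q_i-z_i^j\| .$$

Now $c_i^1=1$, whereas $\|z_i^m\|^2\le\tau$ gives $|c_i^m|\le\sqrt{\tau/\delta^m}\le1/2$. The triangle inequality in $\mathbb R^S$ completes the proof. $\square$

### 4.2 A dense neighbourhood

**Lemma 2** *If $\Phi(G)\ge C_1\tau^5$, where $C_1$ is a sufficiently large absolute constant, then some set of at least $\Phi(G)/2$ nodes has density at least $1-1/1600$.*

**Proof.** Passing to an induced subgraph, we may assume that $V$ attains the maximum in the definition of $\Phi$. Write $p=p(V)$ and $L=1/p$. Then

$$pn=L^2\,\Phi(G)\ge C_1L^2\tau^5 .$$

In particular, $\mathrm{Tr}(M^2)=pn^2+\tau^2n\le2pn^2$. Put

$$\eta=1/6400,\qquad \delta_0=\max\{(60/\eta)^{10},L^{3/5}\},\qquad \delta_t=2^t\delta_0 .$$

Let $T_t$ be the part of the spectral decomposition of $M$ with eigenvalues at least $pn\,\delta_t^{-11/10}$. Its rank is at most $2L\delta_t^{11/5}\le L\delta_t^{9/4}$. Call a node $i$ *bad* if $(T_t)_{ii}>\delta_t$ for some $t\ge0$.

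We first count the bad nodes. Only those $t$ with $\delta_t<\tau$ matter, and there are at most $\log_2\tau$ of them. Fix one, and write $\ell=\ln L$, $u=\ln\delta_t$ and $w=\ln4\tau$. Apply Lemma 1 with $m=\lceil w/u\rceil$. It shows that at most $16\tau^2b^m$ nodes are bad for $t$, where $b=L\delta_t^{5/4}\ge4$. Now

$$m\ln b\le\Big(1+\frac wu\Big)\Big(\ell+\frac54u\Big)=\ell+\frac54w+\Big(\frac54u+\frac{\ell w}{u}\Big).$$

The last bracket is convex in $u$, and $3\ell/5\le u\le w$. At both endpoints it is at most $\ell+5w/3$. Thus $b^m\le L^2(4\tau)^{35/12}$, and there are $O(L^2\tau^5)$ bad nodes in total.

At least $pn/2$ nodes have degree at least $pn/2$. Since $C_1$ is large, fewer than $pn/4$ nodes are bad. Let $v$ be a node that is not bad and has degree $d\ge pn/2$, and write $T=T_0$. Grouping the eigenvalues by the index $t$, we get

$$(M^2-T^2)_{vv}\le\sum_{t\ge0}pn\,\delta_t^{-11/10}\,(T_{t+1})_{vv}\le30\,pn\,\delta_0^{-1/10}\le\eta d .$$

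Let $y=\chi^{\Gamma(v)}$, which is column $v$ of $M-\tau I$. Since $(M^2)_{vv}=d+\tau^2$ and $T_{vv}\le\tau$, we have

$$(Ty)_v=(T^2)_{vv}-\tau T_{vv}\ge(1-\eta)d .$$

On the other hand, $(Ty)_v^2\le T_{vv}\,y^TTy\le T_{vv}\,y^TMy$. As $\tau/d\le\eta/\tau\le\eta/T_{vv}$, this gives

$$p(\Gamma(v))\ge\frac{(1-\eta)^2}{T_{vv}}-\frac\tau d\ge\frac{1-3\eta}{T_{vv}}. \tag{6}$$

In particular, $p(\Gamma(v))\ge1/(2\delta_0)$. The maximality of $V$ now gives $np^3\ge(pn/2)(2\delta_0)^{-3}$, that is, $L^2\le16\delta_0^3$. By the definition of $\delta_0$, it follows that $L$, $\delta_0$ and the rank of $T$ are bounded by absolute constants.

For bounded $k$, the series $\sum_j\sqrt{D_j/(1+\eta)^j}$ converges to a bounded sum. So Lemma 1 shows that only $O(\tau^2)$ nodes have $T_{vv}\ge1+\eta$. Since $C_1$ is large, we can choose $v$ to avoid these nodes as well. Then (6) gives $p(\Gamma(v))\ge1-4\eta$, and $d\ge pn/2\ge\Phi(G)/2$. $\square$

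### 4.3 Reducing the defect

**Proof of Proposition 1.** Put $\zeta=1/400$. From the set given by Lemma 2, delete the nodes that have more than twice the average number of non-neighbours in that set, counting each node as its own non-neighbour. This leaves a set $Q$ of $N\ge\Phi(G)/4$ nodes, each with at most $\zeta N$ non-neighbours in $Q$. Also $\tau\le\zeta N$. From now on, we restrict $A$ and $M$ to $Q$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$. Then

$$(1-\zeta)N+\tau\le\mu_1\le(1+\zeta)N,\qquad \mu_2\le2\zeta N .$$

Let $u\ge0$ be a unit eigenvector for $\mu_1$, and put $h=\sqrt{\mu_1}\,u$. We have $(e^Tu)^2\ge u^TAu\ge(1-\zeta)N$. The eigenvalue equation gives $\mu_1u_i\ge e^Tu-\sqrt{\zeta N}$. Hence $h_i\ge0.9$ for all $i$.

The matrix $R=M-hh^T$ is semidefinite. By (1),

$$M+\tau^2I\succeq M\circ M\succeq\mathrm{Diag}(h)\,(hh^T+2R)\,\mathrm{Diag}(h).$$

The second largest eigenvalue of $hh^T+2R$ is $2\mu_2$. Comparing second eigenvalues, we obtain $\mu_2+\tau^2\ge1.62\,\mu_2$. Thus $\mu_2\le2\tau^2$, and

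$$\sum_{i,j}R_{ij}^2\le\mu_2\,\mathrm{Tr}(M)\le2\tau^3N .$$

For distinct non-adjacent nodes, $R_{ij}^2=h_i^2h_j^2\ge1/2$. So there are at most $4\tau^3N$ such ordered pairs. $\square$

## 5 Polynomial Upper Bounds

In this section, we turn near-cliques into upper bounds on (2). If $K=A+\sigma I$ is positive definite, then $J\preceq\|e\|_K^2K$. Taking the inner product with a feasible $Z$ gives

$$\theta_+\le\sigma\|e\|_K^2 . \tag{7}$$

So we need to write $e$ as a sum of vectors of small norm.

### 5.1 Covering the graph

In this subsection, $\tau\ge2$ is a number with $M=A+\tau I\succeq0$. We put $\alpha=\alpha(G)$, $K=M+\tau^3I$, $\epsilon=10^{-4}$ and $u_S=\chi^S/|S|$.

**Definition 1** *A node set $Q$ is* good *if $|Q|\ge\alpha\tau^2/\epsilon$ and $\beta(Q)\le\epsilon/(\alpha\tau)$. We write $U(Q)$ for the set of all nodes of $G$ that are adjacent to more than half of $Q$.*

**Lemma 3** *Let $Q$ be good, and let $U=U(Q)$. Then:*

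*(i) each node is adjacent to a fraction of $Q$ that is at most $8\epsilon/\alpha$ or at least $1-8\epsilon/\alpha$;*

*(ii) the vector $h=Mu_Q$ differs from $\chi^U$ by at most $9\epsilon$ in each component;*

*(iii) $\|\chi^U\|_K\le2$.*

**Proof.** Let $v$ be adjacent to a fraction $\pi$ of $Q$. Put $x=\pi(1-\pi)$, $t=\tau/|Q|$ and

$$z=\big(\chi^{Q\cap\Gamma(v)}-\pi\chi^Q\big)/|Q| .$$

Then $e^Tz=0$ and $\|z\|^2=x/|Q|$, and every negative product $z_iz_j$ equals $-x/|Q|^2$. Hence $z^TMz\le x(\beta(Q)+t)$. Also $(Mz)_v\ge x-t$. If $x>t$, the Cauchy–Schwarz inequality gives

$$x(x-2t)\le(x-t)^2\le\tau x\,(\beta(Q)+t).$$

In either case, $x\le2t+\tau\beta(Q)+\tau t\le4\epsilon/\alpha$. This proves (i). Since $h_v$ lies between $\pi$ and $\pi+t$, it also proves (ii).

For (iii), write $u=u_Q$. We have $|u^TMu-1|\le\epsilon$, and hence $hh^T\preceq(1+\epsilon)M$. Let $K_2=A+\tau^2I$. This matrix is positive definite, and it satisfies $K_2=M\circ M\succeq M$. Putting $g=K_2u$, we obtain

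$$\|h\|_{K_2}^2\le1+\epsilon,\qquad\|h^2\|_{K_2}^2\le(1+\epsilon)^2,\qquad\|g\|_{K_2}^2=u^TK_2u\le1+\epsilon .$$

In the inner product associated with this norm, $g$ has product $u^Th\ge1-\epsilon$ with $h$. By Jensen's inequality, it has product $u^Th^2\ge(1-\epsilon)^2$ with $h^2$. Therefore $\|h-g\|_{K_2}^2\le4\epsilon$ and $\|h^2-g\|_{K_2}^2\le7\epsilon$.

It follows that $w=h-h^2$ satisfies $ww^T\preceq25\epsilon K_2$. By (ii), $|w_i|\le10\epsilon$ for all $i$. Using (1) again, we get

$$(ww^T)\circ K\preceq25\epsilon(A+\tau^3I)+100\epsilon^2\tau^3I\preceq26\epsilon K .$$

Thus $\|wf\|_K\le\|f\|_K/16$ for every vector $f$. Since $K\succeq K_2$, we also have $\|w\|_K\le1/16$ and $\|h\|_K\le1.01$.

Componentwise, $(2h-e)^2=e-4w$. By (ii), the sign vector of $2h-e$ is $2\chi^U-e$. The binomial series for $(1-4w_i)^{-1/2}$ therefore gives

$$\chi^U=h+\frac12\sum_{j\ge1}\binom{2j}{j}\big(2hw^j-w^j\big).$$

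As $\binom{2j}{j}\le4^j$, we conclude that $\|\chi^U\|_K\le1.01+1.51\sum_{j\ge1}4^{-j}<2$. $\square$

The point of (iii) is that the representation of $\chi^U$ is exact. Even a tiny error at each node would make the final bound depend on $n$.

**Proposition 2** *Suppose that every set of at least $N_0$ nodes contains a good set. Then $e=f+\rho$, where*

$$\|f\|_K\le2\alpha,\qquad\|\rho\|^2\le N_0+\alpha^2\tau/\epsilon .$$

**Proof.** We choose good sets $Q_1,Q_2,\dots$ in turn, and write $U_k=U(Q_k)$. As long as at least $N_0$ nodes lie outside $U_1\cup\dots\cup U_{l-1}$, we choose $Q_l$ among those nodes.

We claim that at most $\alpha$ sets are chosen. Otherwise, pick nodes $v_k\in Q_k$ for $k=\alpha+1,\alpha,\dots,1$, in that order. Each node $v_l$ already picked lies outside $U_k$. By Lemma 3(i), it is adjacent to at most a fraction $8\epsilon/\alpha$ of $Q_k$. Since $|Q_k|\ge\alpha/\epsilon$, we can pick $v_k$ distinct from, and non-adjacent to, all of these nodes. This produces a stable set of size $\alpha+1$, which is impossible.

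Next, we claim that $S=U_k\cap U_l$ has fewer than $\tau/\epsilon$ nodes when $k<l$. Otherwise, each of the vectors $u_S$, $u_{Q_k}$ and $u_{Q_l}$ satisfies $u^TMu\le1+\epsilon$. By Lemma 3(ii),

$$u_S^TMu_{Q_k}\ge1-9\epsilon,\qquad u_S^TMu_{Q_l}\ge1-9\epsilon,\qquad u_{Q_l}^TMu_{Q_k}\le9\epsilon .$$

Then $y=u_{Q_k}+u_{Q_l}-u_S$ has $y^TMy\le-1+57\epsilon<0$, a contradiction.

Put $f=\sum_k\chi^{U_k}$ and $\rho=e-f$. Lemma 3(iii) gives $\|f\|_K\le2\alpha$. Fewer than $N_0$ nodes have $f_i=0$, so

$$\|\rho\|^2\le N_0+\sum_if_i(f_i-1)=N_0+\sum_{k\ne l}|U_k\cap U_l|\le N_0+\alpha^2\tau/\epsilon .\qquad\square$$

### 5.2 Graphs with bounded least eigenvalue

**Theorem 3** *There is an absolute constant $C$ with the following property. If $\tau\ge2$ and the least eigenvalue of $G$ is at least $-\tau$, then*

$$\vartheta_+^{LRJ}(G)\le C\tau^8\alpha(G)^2\le C\tau^8\,\vartheta^{LRJ}(G)^2 .$$

**Proof.** Let $N_0=C_2\alpha^2\tau^8$, where $C_2$ is a large constant. Any set $R$ of at least $N_0$ nodes induces a subgraph with maximum degree at least $N_0/\alpha-1$. By (5), $\Phi(G[R])\ge C_2\alpha\tau^5/16$.

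Proposition 1 then gives a set $Q\subseteq R$ with $|Q|\ge C_2\alpha\tau^5/64$ and $\beta(Q)\le256/(C_2\alpha\tau^2)$. This set is good, so Proposition 2 applies. Since $K\succeq\tau^3I$, inequality (7) yields

$$\theta_+\le2\tau^3\big(2\alpha+\tau^{-3/2}\|\rho\|\big)^2=O(\alpha^2\tau^8).\qquad\square$$

By Theorem 1, the exponent two cannot be lowered, even for $\tau=2$.

### 5.3 General graphs

**Theorem 4** *There is an absolute constant $C$ such that every graph satisfies*

$$\vartheta_+^{LRJ}(G)\le C\,\vartheta^{LRJ}(G)^5 .$$

*Consequently, $\vartheta_+^{LRJ}(G)/\vartheta^{LRJ}(G)=O(n^{4/5})$.*

**Proof.** The pair $(\gamma e,\gamma I)$ is strictly feasible for (3) when $\gamma>0$ is small. By SDP duality, there are $\lambda\in\mathbb R^n$ and $t\in\mathbb R$ such that

$$\mathrm{Diag}(\lambda)+tA\succeq\frac{aa^T}{\theta},\qquad\text{where } a=\frac{e+\lambda}2. \tag{8}$$

The diagonal entries show that $1/(4\theta)\le\lambda_i\le4\theta$ for all $i$. The rest of the proof has three steps.

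*Step 1: removing a few nodes.* Let $H=\{i:\lambda_i>2\theta t\}$. Suppose that $H$ is non-empty. Let $y_i=1/\lambda_i$ on $H$ and $y_i=0$ elsewhere, and put $Y=e^Ty$. Testing (8) against $y$ gives

$$Y+\frac{|H|}{2\theta}\,Y\ge\frac{(Y+|H|)^2}{4\theta}\ge\frac{Y|H|}{\theta}.$$

Hence $|H|\le2\theta$.

If $H=V$, then $\theta_+\le n\le2\theta$ and we are done. Otherwise $t\ge1/(8\theta^2)$, and (8) gives

$$A+32\theta^3I\succeq0. \tag{9}$$

Also by (8), the adjacency matrix $A'$ of $G'=G-H$ satisfies $A'+2\theta I\succeq0$. We will apply Proposition 2 to $G'$ with $\tau=2\theta$, noting that $\alpha(G')\le\theta$.

*Step 2: finding good sets.* Let $R$ be a set of at least $N_0=C_3\theta^5$ nodes of $G'$, where $C_3$ is a large constant. Below, $c$ denotes positive absolute constants that do not depend on $C_3$.

Divide $R$ into the class $R_0$, on which $\lambda_i\le1$, and the classes $R_j$, on which $2^{j-1}<\lambda_i\le2^j$. Some class $S=R_j$ has $|S|\ge2^{-j-1}N_0$. Since $2^j\le8\theta$, we have $|S|\ge32\theta$.

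Put $\tau_j=2^j/t$. By (8), the least eigenvalue of $G[S]$ is at least $-\tau_j$. Since $a_i\ge2^{j-2}$ on $S$, testing (8) against $\chi^S$ gives

$$p(S)\ge\frac{2^j\tau_j}{16\theta}-\frac{\tau_j}{|S|}\ge\frac{2^j\tau_j}{32\theta}.$$

So $S$ spans an edge, which forces $\tau_j\ge1$. Also $\tau_j\le32\theta$, because $p(S)\le1$.

We now have two lower bounds on $\Phi=\Phi(G[S])$. The first comes from $S$ itself. The second comes from (5), applied to a node of degree at least $p(S)|S|\ge N_0\tau_j/(64\theta)$. They are

$$\Phi\ge c\,C_3\,\theta^2\tau_j^3,\qquad\Phi\ge c\,C_3\,\theta^4\tau_j^{-2}.$$

The first shows that $\Phi\ge C_1\tau_j^5$. Their geometric mean, with weights $2/5$ and $3/5$, shows that $\Phi\ge c\,C_3\theta^3$. Proposition 1, applied to $G[S]$ with parameter $\tau_j$, therefore gives a set $Q\subseteq S$ with

$$|Q|\ge c\,C_3\theta^3,\qquad\beta(Q)\le\frac{16\tau_j^3}{\Phi}\le\frac{1}{c\,C_3\theta^2}.$$

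For large $C_3$, this set is good in $G'$.

By Proposition 2, the all-ones vector of $G'$ equals $f+\rho$, where $\|\rho\|^2=O(\theta^5)$ and

$$ff^T\preceq4\theta^2\big(A'+(2\theta+8\theta^3)I\big). \tag{10}$$

*Step 3: restoring the nodes.* Extend $f$ and $\rho$ by zero on $H$. Put $\sigma=64\theta^3$ and $B=A+\sigma I$. By (9), $B\succeq\sigma I/2$. Write an arbitrary vector as $y=y'+y''$, with $y'$ supported outside $H$ and $y''$ supported on $H$. Then

$$(y'')^TBy''\le(|H|+\sigma)\|y\|^2\le4\,y^TBy .$$

The triangle inequality gives $(y')^TBy'\le9\,y^TBy$. By (10), $(f^Ty)^2=(f^Ty')^2\le36\theta^2\,y^TBy$. In other words, $\|f\|_B\le6\theta$.

Finally, $e=f+\rho+\chi^H$, so (7) gives

$$\theta_+\le\sigma\Big(6\theta+\sqrt{2/\sigma}\,\|\rho+\chi^H\|\Big)^2=O(\theta^5).$$

The bound on the ratio follows because $\theta_+\le n$. $\square$

The proofs also identify the graphs on which aggregation gives a small bound.

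**Corollary 1** *Let $\tau(G)$ be the larger of $2$ and the absolute value of the least eigenvalue of $G$. Then*

$$\max\big\{\alpha(G),\,(\tau(G)/32)^{1/3}\big\}\le\vartheta^{LRJ}(G)\le\vartheta_+^{LRJ}(G)\le C\,\alpha(G)^2\,\tau(G)^8 .$$

**Proof.** The last inequality is Theorem 3. In Step 1 above, either $n\le2\theta$ or (9) holds. In both cases, $\tau(G)\le32\theta^3$. $\square$

## 6 Concluding Remarks

Galli and Letchford showed that summing the edge equations destroys the equivalence of the two formulations of the theta function. We have shown that the damage can be much greater than random graphs suggest: on a perfect graph, one bound can be exact while the other is within a constant factor of $n$. In the unweighted case, however, the two bounds remain polynomially related to each other, and to $\alpha(G)+\tau(G)$.

Our results are tight up to constant factors for regular graphs and for graphs with least eigenvalue at least a fixed $-\tau\le-2$. They are not known to be tight in general. The best exponent in Theorem 4 lies between 2 and 5, and the worst ratio lies between $\Omega(n^{1/2})$ and $O(n^{4/5})$. It would be interesting to decide whether $\vartheta_+^{LRJ}(G)=O(\vartheta^{LRJ}(G)^2)$ holds for all graphs. By Theorems 2 and 3, a family of counterexamples would have to be irregular and have unbounded least eigenvalue.
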